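# How Much of the Domain of Attraction Zubov's Method Misses: A Sharp Dimension Threshold for Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a perturbed system on $\mathbb R^N$, the generalized Zubov equation determines the set $\mathcal D_o$ of states that are attracted uniformly in the perturbation. We compare it with the set $\mathcal D$ of all states that are attracted under every perturbation. We assume bounded, locally Lipschitz dynamics, a compact set of perturbation values, and a uniformly locally asymptotically stable origin. If $N\le 3$, then $\mathcal D\setminus\mathcal D_o$ has measure zero. For each $N\ge4$, we construct a $C^\infty$ system with two modes for which $\mathcal D_o$ is bounded while $\mathcal D$ contains almost every state. We also show that the inclusion $\mathcal D\subseteq{\rm cl}(\mathcal D_o)$, which is stated in the literature, already fails for a smooth planar system.

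## 1 Introduction

Zubov's theorem [14] describes the domain of attraction of an asymptotically stable equilibrium as a sublevel set of the solution of a first order PDE. Camilli, Grüne and Wirth [4] extended it to systems $\dot x=f(x,a)$ driven by measurable perturbations with values in a compact set $A$. Malisoff [8] then allowed degenerate running costs $g$. Under the hypotheses of these papers, the *generalized Zubov equation*
$$
\inf_{a\in A}\{-Dv(x)\cdot f(x,a)-g(x,a)+v(x)g(x,a)\}=0,\qquad x\in\mathbb R^N \tag{1}
$$
has a unique bounded viscosity solution $v$ that is zero and continuous at the origin. The set $v^{-1}([0,1))$ is the *robust domain of attraction* $\mathcal D_o$. It consists of the states from which all perturbed trajectories reach a small ball about the origin within a common time.

The *domain of attraction* $\mathcal D$ consists of the states from which every perturbed trajectory tends to the origin. The two sets agree when all the sets $f(x,A)$ are convex, but not in general [4]. Convexity typically fails when one switches between finitely many vector fields. So how much of $\mathcal D$ does Zubov's method miss?

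A lemma of Sontag and Wang [11, Lemma III.2] implies that $\mathcal D_o$ is the interior of $\mathcal D$. See [5] for a version with state constraints, and [13] for approximations of this interior in measure. This does not bound the volume of $\mathcal D\setminus\mathcal D_o$, and we know of no such bound in the literature. A further comparison, $\mathcal D\subseteq{\rm cl}(\mathcal D_o)$, appears in [8, Lemma 2.3(a)], where it is quoted from [4]. The following example shows that it is false.

**Example 1.1.** Fix a smooth $b:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$, and a smooth $\omega\ge0$ supported in $[-3,-2]$ with integral $1$. Let $\kappa:\mathbb R\to[0,1]$ be smooth and $2\pi$-periodic, equal to $1$ at $\pm\pi/2$ and to $0$ near $0$ and $\pi$. In the coordinates $x=e^{-\ell}(\cos\theta,\sin\theta)$, consider
$$
\dot\ell=1-2a\,b(\ell)\kappa(\theta),\qquad
\dot\theta=a\pi\omega(\ell)+a\,b(\ell)\kappa(\theta)(\ell^2+\cos^2\theta)\sin\theta,\qquad a\in\{0,1\}.
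$$
Near the origin and near infinity, this is $\dot x=-x$. We check in §5 that $\mathcal D_o$ is bounded, while $\mathcal D$ contains the whole ray $\theta=\pi/2$.

**Remark 1.2.** The example does not affect the PDE characterizations in [8]. The proof of Theorem 2 there uses the inclusion only to see that open subsets of $\mathcal D$ lie in $\mathcal D_o$, which is true.

The set missed in Example 1.1 is still null. We determine the dimensions in which this must be so, for bounded, locally Lipschitz dynamics with a uniformly locally asymptotically stable origin.

1. In dimensions $N\le3$, the set $\mathcal D\setminus\mathcal D_o$ is always null (Theorem 1). No convexity, differentiability or controllability is assumed. The set is empty for $N=1$ and is covered by countably many Lipschitz curves for $N=2$. For $N=3$ it can have Hausdorff dimension $3$ (Example 5.1). The proof combines the infinite-time relaxation theorem of Ingalls, Sontag and Wang [7] with a degree argument.

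2. In each dimension $N\ge4$, there is a $C^\infty$ system with two modes and an exponentially stable origin such that $\mathcal D_o$ lies in the unit ball, while the complement of $\mathcal D$ is null and meagre (Theorem 2). Zubov's method then rejects every state outside the ball, although almost all of them are attracted under every perturbation.

The earlier examples closest to the second result concern relaxation. In [7], relaxation on $[0,\infty)$ fails at one initial state. In [6, Appendix C], a gap of positive volume is produced by a state constraint with a one-dimensional passage. The gaps in [2] also come from constraints. Our systems have no constraints. We combine the mechanism of the example in [7] with a curved version of Nikodym's set [9].

The paper is arranged as follows. Definitions and lemmas are in §2. We treat $N\le3$ in §3 and $N\ge4$ in §4. In §5 we verify the low-dimensional examples and return to equation (1), and §6 concludes. The lemmas on relaxed trajectories are proved in Appendix A.

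## 2 Definitions and Lemmas

Let $B_r$ be the closed ball of radius $r$ about the origin. Let $\mathcal A$ be the set of measurable functions $\alpha:[0,\infty)\to A$, called **ordinary inputs**. We write $\phi(\cdot,x,\alpha)$ for the solution of $\dot y=f(y,\alpha)$, $y(0)=x$. Our hypotheses are those placed on the dynamics in [8]:

- $(A_1)$ $A$ is a nonempty compact metric space.
- $(A_2)$ $f:\mathbb R^N\times A\to\mathbb R^N$ is bounded and continuous, and is locally Lipschitz in $x$, uniformly in $a$.
- $(A_3)$ There are $r>0$ and $\beta\in\mathcal{KL}$ such that $\|\phi(t,x,\alpha)\|\le\beta(\|x\|,t)$ for all $x\in B_r$, $t\ge0$ and $\alpha\in\mathcal A$.

We call $f$ **ULES** (uniformly locally exponentially stable) if one can take $\beta(s,t)=Cse^{-\sigma t}$ with $C,\sigma>0$. Set
$$
\mathcal D=\{x:\ \lim_{t\to\infty}\phi(t,x,\alpha)=0\ \ \forall\alpha\in\mathcal A\},\qquad
\mathcal D_o=\Big\{x:\ \sup_{\alpha\in\mathcal A}\ \inf\{t\ge0:\phi(t,x,\alpha)\in B_r\}<\infty\Big\},
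$$
and put
$$
\mathcal K=\mathbb R^N\setminus\mathcal D_o,\qquad \mathcal G=\mathcal D\setminus\mathcal D_o .
$$
We call $\mathcal G$ the **gap**. Ordinary trajectories that start in $\mathcal D$ stay in $\mathcal D$. Also, $0\notin f(x,A)$ for $x\in\mathcal G$.

A **relaxed input** is a measurable function whose values are probability measures on $A$. It acts by averaging $f$. We use the following standard facts [1, 12]. On compact time intervals, the relaxed inputs form a compact metrizable space in the weak-$\star$ topology, and the ordinary inputs are dense in it. Solutions depend continuously on the input and the initial data, forward and backward in time. We denote the flow of a vector field $X$ by $e^{tX}$.

The next three lemmas assume $(A_1)$–$(A_3)$ and are proved in Appendix A.

**Lemma 2.1.** *A point lies in $\mathcal K$ if and only if some relaxed trajectory from it does not tend to $0$. Such a trajectory stays in $\mathcal K$, and any point that can be steered to $\mathcal K$ by a relaxed input lies in $\mathcal K$. The set $\mathcal K$ is closed, and $\mathcal D_o\subseteq \mathcal D$. The set $\mathcal D$ and its sections by affine subspaces are Lebesgue measurable.*

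**Lemma 2.2.** *For each $p\in\mathcal K$, there is a continuous $c:[0,1]\to\mathbb R^N$ with $c(0)=p$ and $c(\rho)\notin\mathcal D$ for all $\rho>0$.*

We call $c$ an **escape arc** at $p$. Its existence sharpens the identity $\mathcal D_o={\rm int}(\mathcal D)$.

**Lemma 2.3.** *For each relaxed input $\mu$ on a compact interval, there is a weak-$\star$ continuous path $\mu_\rho$, $0\le\rho\le1$, such that $\mu_0=\mu$ and $\mu_\rho$ is ordinary for $\rho>0$.*

A set $Z\subseteq\mathbb R^d$ has an **exterior cone** at $x$ if it is disjoint from $x+(C\cap B_\eta)$ for some $\eta>0$ and some nonempty open circular cone $C$ with vertex $0$. Such an $x$ is not a Lebesgue density point of $Z$.

**Lemma 2.4.** *Let $d\ge2$ and $x\in Z\subseteq\mathbb R^d$, and let $Q$ be a closed ball about $0$ in $\mathbb R^{d-1}$. Let $H:Q\times[0,1]\to\mathbb R^d$ be continuous, with $H(s,\rho)\notin Z$ whenever $\rho>0$. Then $Z$ has an exterior cone at $x$ in each of the following cases.*

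*(a) There is a positively homogeneous homeomorphism $\Lambda$ of $\mathbb R^d$ such that $\|\Lambda(H(s,0)-x)-(s,0)\|\le\|s\|/2$ on $Q$.*

*(b) $d=2$, and there are unit vectors $w_+,w_-$ at an angle $\gamma\in(0,\pi]$ such that $\|H(s,0)-x-|s|w_\pm\|\le\gamma|s|/(2\pi)$ for all $s\in Q$ with $\pm s\ge0$.*

*Proof.* In case (b), let $\Lambda$ preserve the norm and map the two sectors bounded by $w_\pm$ onto the upper and lower half planes, linearly in the angle, with $\Lambda w_\pm=(\pm1,0)$. It is $(\pi/\gamma)$-Lipschitz, so (a) holds.

In case (a), we may assume that $x=0$, that $\Lambda$ is the identity, and that $Q$ has radius $\delta\le1$. After shortening and rescaling the $\rho$-interval, $H\ne0$ on $\partial Q\times[0,1]$. Also, $H\neq0$ on $Q\times\{1\}$, because $0\in Z$. Extend $H$ to $\Omega^-=Q\times[-1,0]$ by $H(s,\rho)=H(s,0)+(0,\rho)$. Then
$$
\|H(s,\rho)-(s,\rho)\|\le\|s\|/2\quad\text{on }\Omega^-. \tag{2}
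$$
Hence $H\ne0$ on the boundary of $Q\times[-1,1]$. The Brouwer degree of $H$ on this cylinder therefore has a constant value $k$ at all $y\in B_\eta$, for some $\eta\in(0,\delta/2)$.

Let $C_\pm=\{y:\pm y_d>\|y\|/2\}$, and suppose $y\in Z\cap C_\pm\cap B_\eta$. By (2), $H(Q\times\{0\})$ misses $C_\pm$. So $y\notin H(Q\times[0,1])$, and excision shows that $k$ is the degree of $H$ on $\Omega^-$ at $y$.

By (2), the linear homotopy from $H$ to the identity keeps the top face of $\Omega^-$ outside $C_\pm$, and keeps the rest of $\partial\Omega^-$ outside $B_\eta$. Thus $k=1$ if $y\in C_-$, and $k=0$ if $y\in C_+$. It follows that $Z$ misses one of the two sets $C_\pm\cap B_\eta$. ∎

The last lemma is the familiar argument behind Steinhaus's theorem.

**Lemma 2.5.** *Let $F\subseteq\mathbb R^N$ be compact. Let $\Psi_k:F\to\mathbb R^N$ be continuous maps that converge uniformly to the identity and satisfy $\|\Psi_k(x)-\Psi_k(y)\|\ge c\|x-y\|$ for a fixed $c>0$. Then the measure of $\{x\in F:\Psi_k(x)\notin F\}$ tends to $0$. In particular, almost every $x\in F$ has $\Psi_k(x)\in F$ for infinitely many $k$.*

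*Proof.* The map $\Psi_k$ sends this set into $\{y:0<{\rm dist}(y,F)\le\varepsilon_k\}$, where $\varepsilon_k\to0$. The measure of the latter set tends to $0$, and $\Psi_k^{-1}$ multiplies measure by at most $c^{-N}$. ∎

## 3 Results in Dimensions at Most Three

**Theorem 1.** *Assume $(A_1)$–$(A_3)$.*

*(a) If $N=1$, then $\mathcal D=\mathcal D_o$.*

*(b) If $N=2$, then $\mathcal D\setminus\mathcal D_o$ is contained in countably many Lipschitz curves.*

*(c) If $N=3$, then $\mathcal D\setminus\mathcal D_o$ has Lebesgue measure zero.*

Let $\mathcal P$ be the set of points $x$ for which $f(x,A)$ lies in an open ray issuing from $0$. At these points, the perturbation controls the speed but not the direction. The set $\mathcal P$ is relatively closed in $\{x:0\notin f(x,A)\}$.

For part (c), we first show that almost all of $\mathcal G$ lies in $\mathcal P$. We then show that almost no orbit of a constant input can leave $\mathcal G$ at a point of $\mathcal P$. Since every such orbit must leave $\mathcal G$, the gap is null.

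### 3.1 Velocities at Typical Points of the Gap

The two results in this subsection hold for all $N\ge2$.

**Proposition 3.1.** *For almost every $x\in\mathcal G$, the span of $f(x,A)$ has dimension at most $N-2$.*

*Proof.* Suppose not. Since $A$ is separable, there are fields $X_i=f(\cdot,a_i)$, $1\le i\le N-1$, that are linearly independent on a compact set $F\subseteq\mathcal G$ of positive measure. Put
$$
\Psi_k=e^{\tau X_{N-1}}\circ\dots\circ e^{\tau X_1},\qquad \tau=1/k.
$$
By Lemma 2.5, there is a density point $x\in F$ of $\mathcal D$ with $\Psi_k(x)\in F$ for infinitely many $k$. For such a $k$, let $c$ be an escape arc at $\Psi_k(x)$, and set
$$
H(s,\rho)=e^{-(\tau-s_1)X_1}\circ\dots\circ e^{-(\tau-s_{N-1})X_{N-1}}(c(\rho)),\qquad\|s\|\le\tau .
$$
An ordinary input steers $H(s,\rho)$ to $c(\rho)$. Hence $H(s,\rho)\notin\mathcal D$ for $\rho>0$.

Near $x$, each of these flows differs from the identity by a map with Lipschitz constant $O(\tau)$. Changing the $s_i$ one at a time therefore gives
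$$
H(s,0)=x+\sum_i s_iX_i(x)+O(\tau\|s\|),
$$
with a constant independent of $k$. For large $k$, Lemma 2.4(a) applies with a linear $\Lambda$. So $\mathcal D$ has an exterior cone at the density point $x$, a contradiction. ∎

**Proposition 3.2.** *Let $a_1,a_2\in A$. The set of $x\in\mathcal G$ at which $f(x,a_1)$ is a negative multiple of $f(x,a_2)$ is null.*

*Proof.* Suppose it contains a compact set $F$ of positive measure. Write $X_i=f(\cdot,a_i)$, and put $Y_1=\|X_2\|X_1$ and $Y_2=\|X_1\|X_2$. These fields are bounded and locally Lipschitz, and $Y_1+Y_2=0$ on $F$.

The map $T_n=e^{Y_2/n}\circ e^{Y_1/n}$ moves points of $F$ by $O(n^{-2})$. On bounded sets, $T_n$ and its inverse have Lipschitz constants $1+O(1/n)$. Hence the iterates $T_n^j$, $j\le n$, move points of $F$ by $O(1/n)$, and the maps $\Psi_n=T_n^n$ satisfy the hypotheses of Lemma 2.5.

Near $F$, the norms $\|X_i\|$ are bounded below. So for large $n$, an ordinary input steers each $x\in F$ to $\Psi_n(x)$ in a time that is at least a fixed positive constant.

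We now choose large $n_1,n_2,\dots$ inductively. Let $F_0=F$, and let $F_i$ be the set of $x\in F_{i-1}$ with $\Psi_{n_i}\circ\dots\circ\Psi_{n_1}(x)\in F$. The composition of the first $i-1$ maps is bi-Lipschitz on $F$. By Lemma 2.5, we can therefore choose $n_i$ so that ${\rm meas}(F_{i-1}\setminus F_i)\le2^{-i-1}{\rm meas}(F)$.

Then $\bigcap_iF_i$ is nonempty. Any of its points has an ordinary trajectory that returns to $F$ at arbitrarily large times. This contradicts $F\subseteq\mathcal D\setminus\{0\}$. ∎

Apply Proposition 3.2 to all pairs in a countable dense subset of $A$. Together with Proposition 3.1, this gives
$$
\mathcal G\setminus\mathcal P\ \text{ is null if }N=3. \tag{3}
$$

### 3.2 Continuation of Orbits in $\mathcal K$

Let $y\in\mathcal P$. Take orthonormal coordinates $(t,z)\in\mathbb R\times\mathbb R^{N-1}$ centered at $y$, with the positive $t$-axis along the ray containing $f(y,A)$. Write $f=(f_1,f_2)$ and $\bar f=f_2/f_1$ in these coordinates. For small $\delta>0$, the following hold on $V=[-\delta,\delta]\times B_{8\delta}$:

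- $f_1$ has a positive lower bound, and $\|\bar f\|\le1$;
- $\bar f$ is $L$-Lipschitz in $z$, where $e^{2L\delta}-1\le1/10$.

We call $U=(-\delta,\delta)\times{\rm int}(B_\delta)$ a **box** at $y$. Up to a change of time, the ordinary trajectories in $V$ are the graphs of the ordinary solutions of
$$
z'=\bar f(t,z,a). \tag{4}
$$
The same holds for relaxed trajectories, once the input measures are weighted by $f_1$ and normalized. All solutions used below remain in $V$, since their slopes are at most $1$.

Fix $a_0\in A$, and let $X=f(\cdot,a_0)$.

**Proposition 3.3.** *Let $N=3$, let $U$ be a box, and let $-\delta<t_0<t_1<\delta$. For almost every $z\in\mathbb R^2$ with $(t_0,z)\in\mathcal G\cap U$, the orbit of $X$ from $(t_0,z)$ stays in $\mathcal K$ until it reaches the plane $t=t_1$.*

*Proof.* Let $Z=\{z:(t_0,z)\in\mathcal D\}$. It suffices to consider density points $z$ of $Z$ with $(t_0,z)\in\mathcal G\cap U$. For each such $z$, Lemma 2.1 lets us choose a relaxed solution $\zeta_z$ of (4) on $[t_0,t_1]$, with $\zeta_z(t_0)=z$, whose graph lies in $\mathcal K$.

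Let $I_z$ be the set of $t\in(t_0,t_1)$ at which $\zeta_z'(t)$ exists and belongs to the convex hull of $\bar f(t,\zeta_z(t),A)$. It has full measure. Set
$$
W_z=\{\bar f(t,\zeta_z(t),a)-\zeta_z'(t):\ t\in I_z,\ a\in A\}.
$$

*Step 1. Any two nonzero vectors in $W_z$ make an angle less than $\pi/4$.*

Suppose instead that $v_+$ and $v_-$ make an angle of at least $\pi/4$. Let $v_\pm$ come from the time $\tau_\pm$ and the value $a_\pm$. Extend the input of $\zeta_z$ to $[-\delta,\delta]$, and let $\mu_\rho$ be the corresponding path from Lemma 2.3. Let $c$ be an escape arc at $(t_1,\zeta_z(t_1))$, shortened so that it stays close to this point.

For small $s$ with $\pm s\ge0$, replace $\mu_\rho$ by the constant $a_\pm$ on $[\tau_\pm,\tau_\pm+|s|/\|v_\pm\|]$. Solve (4) backward from $c(\rho)$ with this input, and let $H(s,\rho)$ be the value at $t_0$. Then $H$ is continuous. For $\rho>0$, the input is ordinary and $c(\rho)\notin\mathcal D$, so $H(s,\rho)\notin Z$.

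For $\rho=0$, the value of this backward solution at $\tau_\pm$ is
$$
\zeta_z(\tau_\pm)-|s|\,v_\pm/\|v_\pm\|+o(s).
$$
By Gronwall's inequality, the backward flow from $\tau_\pm$ to $t_0$ differs from the identity by a map with Lipschitz constant at most $e^{2L\delta}-1\le1/10$. Hence, for small $s$,
$$
\big\|H(s,0)-z+|s|\,v_\pm/\|v_\pm\|\big\|\le|s|/8 .
$$
Lemma 2.4(b) now gives an exterior cone for $Z$ at the density point $z$. This contradiction proves Step 1.

Take twelve equally spaced unit vectors in $\mathbb R^2$. By Step 1, one of them, $e$, satisfies
$$
W_z\subseteq C_e:=\{w:\ w\cdot e\ge\|w\|/2\}.
$$
We may therefore fix $e$ and work with the set $Z_e$ of those $z$ for which this inclusion holds.

*Step 2. For $z\in Z_e$, the graph of $\zeta_z$ lies in $\mathcal G$.*

For $t\in I_z$, the zero vector is a convex combination of the vectors $\bar f(t,\zeta_z(t),a)-\zeta_z'(t)$. They all lie in $C_e$, so one of them is zero. By Filippov's selection lemma, $\zeta_z$ is an ordinary solution. Its graph starts in $\mathcal D$, so it lies in $\mathcal D\cap\mathcal K=\mathcal G$.

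*Step 3. The map $\Theta(t,z)=(t,\zeta_z(t))$ on $[t_0,t_1]\times Z_e$ has a Lipschitz inverse.*

Let $z,\tilde z\in Z_e$ and $t\in I_z\cap I_{\tilde z}$. Put $v=\zeta_z'(t)$, $\tilde v=\zeta_{\tilde z}'(t)$ and $d=\|\zeta_z(t)-\zeta_{\tilde z}(t)\|$. The vector $\tilde v$ is within $Ld$ of the convex hull of $\bar f(t,\zeta_z(t),A)$, and this hull lies in $v+C_e$. Therefore
$$
(\tilde v-v)\cdot e\ \ge\ \tfrac12\|\tilde v-v\|-\tfrac32Ld .
$$
Interchanging $z$ and $\tilde z$ and adding gives $\|\tilde v-v\|\le3Ld$. By Gronwall's inequality,
$$
\|z-\tilde z\|\le e^{6L\delta}\|\zeta_z(t)-\zeta_{\tilde z}(t)\|\qquad\text{for all }t\in[t_0,t_1].
$$
Since each $\zeta_z$ is $1$-Lipschitz, Step 3 follows.

By (3) and Step 3, the set $\Theta^{-1}(\mathcal G\setminus\mathcal P)$ is null. This needs no measurability of the choice $z\mapsto\zeta_z$. By Step 2 and Fubini's theorem, almost every $z\in Z_e$ has $(t,\zeta_z(t))\in\mathcal P$ for almost every $t$. On $\mathcal P$, the value of $\bar f$ does not depend on $a$. For these $z$, the graph of $\zeta_z$ is thus an orbit of $X$, and it lies in $\mathcal K$. ∎

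### 3.3 Proof of Theorem 1

(c) Let $x\in\mathcal G$. Since $e^{\tau X}x\to0$, Lemma 2.1 shows that $\{\tau\ge0:e^{\tau X}x\in\mathcal K\}$ is a compact interval $[0,T(x)]$. This piece of orbit lies in $\mathcal G$.

Lemma 2.5, applied to $e^{X/k}$ on compact subsets of $\mathcal G$, gives $T(x)>0$ for almost every $x\in\mathcal G$. By (3), almost every $x$ also has $e^{\tau X}x\notin\mathcal G\setminus\mathcal P$ for all rational $\tau$. If $x$ has both properties, then the exit point $y=e^{T(x)X}x$ is a limit of points of $\mathcal P$. Since $0\notin f(y,A)$, we get $y\in\mathcal P$.

Cover $\mathcal P$ by countably many boxes, and let $U$ be one that contains $y$. Choose rational $t_0,t_1\in(-\delta,\delta)$ on either side of the $t$-coordinate of $y$. Take $t_0$ so close to it that the orbit from $x$ to $y$ crosses the plane $t=t_0$ inside $U$.

The crossing point lies in $\mathcal G\cap U$, and its orbit leaves $\mathcal K$ before reaching $t=t_1$. So it belongs to the exceptional planar null set $E(U,t_0,t_1)$ of Proposition 3.3. The union of the orbits of $X$ through this set is a locally Lipschitz image of $\mathbb R\times E(U,t_0,t_1)$, and so is null in $\mathbb R^3$. There are countably many triples $(U,t_0,t_1)$. Hence $\mathcal G$ is null.

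(b) We show that $\mathcal D$ has an exterior cone at every $x\in\mathcal G$.

If $x\notin\mathcal P$, choose fields $X_\pm=f(\cdot,a_\pm)$ for which the unit vectors $w_\pm=-X_\pm(x)/\|X_\pm(x)\|$ differ. Let $c$ be an escape arc at $x$. For $\pm s\ge0$, put
$$
H(s,\rho)=e^{-|s|X_\pm/\|X_\pm(x)\|}(c(\rho)).
$$
Then $H(s,0)=x+|s|w_\pm+o(s)$, and Lemma 2.4(b) applies.

If $x\in\mathcal P$, use a box at $x$, so that $x=(0,0)$ and $\bar f(0,0,A)=\{0\}$. Take a relaxed solution $\zeta$ of (4) on $[0,\delta/2]$ with $\zeta(0)=0$ and graph in $\mathcal K$. Extend its input to $[-\delta,\delta]$, and let $\mu_\rho$ be the path from Lemma 2.3. Let $c$ be a short escape arc at $(\delta/2,\zeta(\delta/2))$. Define $H(s,\rho)$ as the point with $t$-coordinate $s$ on the backward solution from $c(\rho)$ with input $\mu_\rho$. Then $H(s,0)=(s,o(s))$, and Lemma 2.4(a) applies.

Now split $\mathcal G$ into countably many pieces, so that on each piece one cone $C$ and one radius $\eta$ serve for all points, and the diameter is less than $\eta$. Two points of one piece satisfy $x-x'\notin C\cup(-C)$. Each piece therefore lies in a Lipschitz graph.

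(c) and (b) being proved, consider (a). Let $x\in\mathcal D$ with $x>0$. If $f(y,a)\ge0$ for some $y\in(0,x]$, the constant input $a$ would keep the trajectory from $x$ in $[y,\infty)$. So $f<0$ on $(0,x]\times A$, and compactness bounds the time needed to reach $B_r$. The case $x<0$ is symmetric. ∎

**Remark 3.4.** Proposition 3.1 also gives a criterion in every dimension. The gap is null if $f(x,A)$ spans a space of dimension at least $N-1$ for almost every $x\notin\mathcal D_o$.

## 4 Results in Dimension Four and Higher

**Theorem 2.** *Let $N\ge4$ and $A=\{0,1\}$. There is a ULES dynamics $f$ satisfying $(A_1)$–$(A_3)$, with $f(\cdot,0)$ and $f(\cdot,1)$ of class $C^\infty$, such that $\mathcal D_o\subseteq B_1$ and $\mathbb R^N\setminus\mathcal D$ is null and meagre.*

### 4.1 A Trap for Relaxed Trajectories

Write $x=e^{-\ell}u$ with $\|u\|=1$. Suppose we are given:

- an open subset $M$ of the unit sphere, and complete smooth vector fields $R,Y$ on $M$;
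- a smooth $\psi:M\to[0,\infty)$, with zero set $S$;
- a smooth $\kappa:M\to[0,1]$ that equals $1$ on $S$ and has a zero on every forward orbit of $Y$.

With $b$ and $\omega$ as in Example 1.1, consider the system
$$
\dot\ell=1-2a\,b(\ell)\kappa(u),\qquad
\dot u=a\,\omega(\ell)R(u)+a\,b(\ell)\kappa(u)\big(\ell^2+\psi(u)\big)Y(u),\qquad a\in\{0,1\}. \tag{5}
$$
In Cartesian coordinates it reads $\dot x=-x+aW(x)$, where $W=0$ unless $-3\le\ell\le1$.

A relaxed input can rest on $\{0\}\times S$. An ordinary input can only oscillate about $\ell=0$, and the term $\ell^2$ then forces a drift along $Y$. This is the mechanism of the example in [7].

**Lemma 4.1.** *Consider (5) with initial state $(\ell_0,u_0)$.*

*(a) If $\ell_0\le-3$ and $e^{\lambda R}u_0\in S$ for some $\lambda\in[0,1]$, then some relaxed trajectory comes to rest on $\{0\}\times S$.*

*(b) Along every ordinary trajectory, $\ell$ is bounded below and $u$ stays in a compact subset of $M$. If $\ell$ does not tend to $+\infty$, then there are $\lambda\in[0,1]$ and $\sigma>0$ such that $e^{\sigma Y}e^{\lambda R}u_0\in S$ and $\kappa(e^{sY}e^{\lambda R}u_0)>0$ for $0\le s\le\sigma$.*

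*Proof.* (a) Use $a=1$ until $u=e^{\lambda R}u_0$, and then $a=0$ until $\ell=0$. From then on, give each value of $a$ the weight $1/2$.

(b) We have $\dot\ell=1$ wherever $|\ell|\ge1$. So from a first time $t_0\ge0$ onward we have $\ell\ge-1$, and $u(t_0)=e^{\lambda R}u_0$ for some $\lambda\in[0,1]$. For $t\ge t_0$,
$$
u(t)=e^{s(t)Y}u(t_0),\qquad \dot s=a\,b\,\kappa\,(\ell^2+\psi)\ge0,\qquad s(t_0)=0 .
$$
Let $s^*\ge0$ be the first zero of $\kappa$ along this orbit of $Y$. The constant $s^*$ solves the same scalar equation. By uniqueness, $s(t)$ increases to a limit $\sigma\le s^*$. This proves the first assertion.

Suppose $\ell$ does not tend to $+\infty$. Then $\ell<1$ for all $t$, so the equation for $\ell$ gives $\int_{t_0}^\infty ab\kappa\,dt=\infty$. On the other hand, $\int_{t_0}^\infty ab\kappa\psi\,dt\le\sigma$. Hence $\psi$ vanishes at the limit point $e^{\sigma Y}u(t_0)$. There $\kappa=1$, so $\sigma<s^*$.

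It remains to exclude $\sigma=0$. In that case, for $t\ge t_0$, $u$ is constant, $\kappa(u)=1$, and $ab\ell^2=0$ almost everywhere. So $\dot\ell=1$ almost everywhere on $\{t\ge t_0:\ell\ne0\}$. On $\{t\ge t_0:\ell=0\}$, the equation gives $\dot\ell=1-2a=\pm1$. An absolutely continuous function has derivative zero almost everywhere on a level set, so this second set is null. Thus $\dot\ell=1$ almost everywhere, contradicting $\ell<1$. ∎

### 4.2 A Curved Nikodym Set

We need an $S$ that every state can reach along $R$, but almost no state can reach along $R$ and then for a short positive time along $Y$. Nikodym [9] constructed a planar set of positive measure in which every point is the end of a segment otherwise missing the set. We need a version with smooth curves, indexed by a closed set. The use of sparse digit expansions below is in the spirit of Sawyer [10].

**Lemma 4.2.** *There are a smooth $\mathbb Z^2$-periodic function $\Gamma(\theta,m)$ and a closed $\mathbb Z^3$-periodic set $S\subseteq\mathbb R^3$ with the following properties.*

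*(a) For each $(s,y)\in\mathbb R^2$, there is a $\theta\in[0,1]$ with $(\theta,s,y)\in S$.*

*(b) If $(\theta,s,y)\in S$, then $\Gamma(\theta,s)=0$ and ${\rm dist}(s-\theta,\mathbb Z)\le1/4$.*

*(c) The set*
$$
\mathcal N=\{(m,\ y-\Gamma(\theta,m)):\ (\theta,s,y)\in S,\ m-s\notin\mathbb Z\}
$$
*is a countable union of compact null subsets of $\mathbb R^2$.*

*Proof.* For binary sequences $\varepsilon,d\in\{0,1\}^{\mathbb N}$, put
$$
[\varepsilon]=\sum_{k\ge1}\varepsilon_k2^{-k},\qquad [\varepsilon]_n=\sum_{k\le n}\varepsilon_k2^{-k},\qquad
\theta(\varepsilon,d)=[\varepsilon]_2+\sum_{n\ge1}(2\varepsilon_n+d_n)8^{-n-1}.
$$
The last sum is less than $1/8$, and its base $8$ digits determine $\varepsilon$ and $d$. So $(\varepsilon,d)\mapsto\theta(\varepsilon,d)$ is a homeomorphism onto a Cantor set in $[0,7/8]$. Moreover, $|[\varepsilon]-\theta(\varepsilon,d)|\le1/4$.

Let $\chi_n$ be a smooth $1$-periodic function that equals $0$ at distance at most $2^{-n}$ from $\mathbb Z$, and equals $1$ at distance at least $2^{1-n}$ from $\mathbb Z$. There is a smooth $\mathbb Z^2$-periodic function $\Gamma_n$ with
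$$
\Gamma_n(\theta(\varepsilon,d),m)=d_n\,\chi_n(m-[\varepsilon]_n).
$$
Indeed, the right side depends only on the first $n$ digits of $\varepsilon$ and $d$. These digits divide the Cantor set into finitely many disjoint compact pieces, which can be separated by bump functions in $\theta$.

Choose integers $1\le j_1<j_2<\cdots$ with $2^{-j_n}\|\Gamma_n\|_{C^n}\le2^{-n}$. Then
$$
\Gamma=\sum_{n\ge1}2^{-j_n}\Gamma_n
$$
is smooth. For a binary sequence $\eta$, write $\eta^*=(\eta_{j_1},\eta_{j_2},\dots)$, and define
$$
S=\big\{(\theta(\varepsilon,\eta^*),[\varepsilon],[\eta]):\ \varepsilon,\eta\in\{0,1\}^{\mathbb N}\big\}+\mathbb Z^3 .
$$
The set in braces is compact and projects onto $[0,1]^2$. So $S$ is closed and (a) holds. Since $0\le[\varepsilon]-[\varepsilon]_n\le2^{-n}$, we have $\chi_n([\varepsilon]-[\varepsilon]_n)=0$ for all $n$. This gives (b).

For (c), fix $m$. Let $(\theta,s,y)\in S$ correspond to $(\varepsilon,\eta)$, with $m-s\notin\mathbb Z$. There is a $k$ such that $\chi_n(m-[\varepsilon]_n)=1$ for all $n\ge k$. Modulo integers,
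$$
y-\Gamma(\theta,m)=\Big([\eta]-\sum_{n\ge k}\eta_{j_n}2^{-j_n}\Big)-\sum_{n<k}2^{-j_n}\Gamma_n(\theta,m).
$$
The term in parentheses lies in
$$
E_k=\{[\eta']:\ \eta'_{j_n}=0\text{ for all }n\ge k\}.
$$
This set is null, because infinitely many binary digits are prescribed. For fixed $m$ and $k$, the last sum takes only finitely many values.

The section of $\mathcal N$ over $m$ is therefore covered by countably many translates of the sets $E_k$, and is null. Finally, $\mathcal N$ is a continuous image of a $\sigma$-compact set. Fubini's theorem gives (c). ∎

### 4.3 Proof of Theorem 2

Let $M$ be the unit sphere minus one point $u_\infty$. Identify it with $\mathbb R^{N-1}$, with coordinates $(\theta,m,y,y')$, where $y'\in\mathbb R^{N-4}$. With $\Gamma$ and $S$ from Lemma 4.2, set
$$
R=\partial_\theta,\qquad Y=\partial_m-\frac{\partial\Gamma}{\partial m}(\theta,m)\,\partial_y,\qquad \kappa=\kappa_0(m-\theta).
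$$
Here $\kappa_0:\mathbb R\to[0,1]$ is smooth and $1$-periodic, equals $1$ on $[-1/4,1/4]$, and vanishes at $1/2$. Let $\psi\ge0$ be a smooth function whose zero set is the closed set $S\times\mathbb R^{N-4}$. These data meet the requirements of §4.1.

By Lemma 4.2(a) and periodicity in $\theta$, Lemma 4.1(a) applies to every $u_0\in M$. So every state with $\ell_0\le-3$ and $u_0\in M$ has a relaxed trajectory that does not tend to the origin.

Now suppose that an ordinary trajectory from $(\ell_0,\theta_0,m_0,y_0,y_0')$ does not tend to the origin. Take $\lambda$ and $\sigma$ from Lemma 4.1(b). Since $\kappa$ vanishes once per unit of time along $Y$, we have $0<\sigma<1$. Put $\theta=\theta_0+\lambda$ and $s=m_0+\sigma$.

The flow of $Y$ preserves $\theta$ and $y+\Gamma(\theta,m)$. It therefore leads to a point $(\theta,s,y)\in S$ with
$$
y_0+\Gamma(\theta,m_0)=y+\Gamma(\theta,s)=y .
$$
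As $m_0-s\notin\mathbb Z$, this says that $(m_0,y_0)\in\mathcal N$. By Lemma 4.2(c), the initial states with this property form a countable union of compact null sets.

It remains to extend the system across the ray through $u_\infty$. Let $\Sigma$ be the compact segment of this ray on which $-3\le\ell\le1$. Extended by zero, $W$ is smooth on $\mathbb R^N\setminus\Sigma$. Take smooth functions $h_i\ge0$, compactly supported in $\mathbb R^N\setminus\Sigma$, whose positivity sets cover it. Choose $c_i>0$ so small that $c_ih_i$, $c_ih_ix$ and $c_ih_iW$ have $C^i$ norms at most $2^{-i}$. Put
$$
h=\sum_i c_ih_i,\qquad f(x,a)=h(x)\big(-x+aW(x)\big),
$$
with $f=0$ on $\Sigma$. Then $f$ is smooth and bounded. It is ULES, because $h(0)>0$ and $W=0$ near the origin.

By Lemma 4.1(b), each ordinary trajectory of (5) stays in a compact set disjoint from $\Sigma$. On that set, $h$ lies between two positive constants. Off the ray, the factor $h$ thus only changes the time parametrization, and does not affect convergence to the origin. The same is true for the relaxed trajectories in Lemma 4.1(a).

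It follows that $\mathbb R^N\setminus\mathcal D$ is contained in the ray together with countably many compact null sets. So it is null and meagre. By Lemma 2.1, the closed set $\mathcal K$ contains all $x$ with $\|x\|\ge e^3$. A dilation gives $\mathcal D_o\subseteq B_1$. ∎

## 5 Illustrations

We first verify Example 1.1. It is system (5) with $M$ the circle, $R=\pi\partial_\theta$, $Y=\sin\theta\,\partial_\theta$ and $S=\{\pm\pi/2\}$. Dividing the dynamics by $\sqrt{1+\|x\|^2}$ makes it bounded, and changes neither $\mathcal D$ nor $\mathcal D_o$.

Every closed half circle meets $S$. So Lemmas 4.1(a) and 2.1 give $\mathcal D_o\subseteq B_{e^3}$. If $\theta_0=\pi/2$, then $e^{\lambda R}\theta_0\in[\pi/2,3\pi/2]$ for all $\lambda\in[0,1]$. For $\sigma>0$, the flow $e^{\sigma Y}$ maps this interval into its interior, which misses $S$. By Lemma 4.1(b), the ray $\theta=\pi/2$ lies in $\mathcal D$.

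The next example shows that Theorem 1(c) cannot be improved to a bound on the Hausdorff dimension.

**Example 5.1.** Let $N=3$, and identify the sphere minus a point with the $(m,y)$-plane. Let $S=\{(q(y),y):0\le y\le1\}$, where $q$ is a continuous function whose graph has Hausdorff dimension $2$ (cf. [3]). Take $R=0$ and $Y=\partial_m$, and let $\kappa$ have compact support. Then $W$ extends smoothly by zero to $\mathbb R^3$, and we normalize the dynamics as above.

Each orbit of $Y$ meets $S$ at most once. By Lemma 4.1, $\mathcal G$ contains all points with $\ell\le-3$ and $u\in S$. So the gap of this smooth ULES system has Hausdorff dimension $3$.

We now return to equation (1). Call a continuous $g\ge0$ **admissible** if:

- it is locally Lipschitz in $x$, uniformly in $a$, and $g(0,a)=0$ for all $a$;
- its integral over $[0,t]$ is positive along every ordinary trajectory from $\mathcal D_o\setminus\{0\}$, for all $t>0$;
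- every ordinary trajectory with finite total cost tends to $0$.

One example is $g=\min\{\|x\|^2,1\}$. Suppose $f$ is ULES and $g$ is admissible. By [8, Corollary 4.6], equation (1) then has a unique bounded viscosity solution $v$ that is zero and continuous at the origin. This solution takes values in $[0,1]$, and $v^{-1}([0,1))=\mathcal D_o$. Theorems 1 and 2 give the following.

**Corollary 5.2.** *The sets $\mathcal D$ and $v^{-1}([0,1))$ agree up to a null set for every ULES dynamics on $\mathbb R^N$ satisfying $(A_1)$–$(A_3)$ and every admissible $g$ if and only if $N\le3$. For the system of Theorem 2 and every admissible $g$, we have $v\equiv1$ outside $B_1$, although almost every state is in $\mathcal D$.*

**Remark 5.3.** The failure for $N\ge4$ is not specific to equation (1). The dynamics in Theorem 2 is affine in $a$. If we enlarge $A$ from $\{0,1\}$ to $[0,1]$, then the Hamiltonian $\max_a p\cdot f(x,a)$ is unchanged. By Lemma 2.1, however, the domain of attraction shrinks from a set of full measure to the bounded set $\mathcal D_o$. So no method that uses the dynamics only through this Hamiltonian can determine $\mathcal D$ up to a null set for all smooth systems.

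**Remark 5.4.** The same system has an infinite horizon relaxation gap at almost every distant state. Before the final dilation, take the smooth Lagrangian $h(x)\omega(\ell-4)$. Consider trajectories starting in $\{\ell\le-3\}$. Those that tend to the origin have total cost $1$, and all others have total cost $0$. On this region, the relaxed minimal cost is therefore $0$ everywhere, while the ordinary minimal cost is $1$ almost everywhere. Thus the change of initial state in the relaxation theorem of [7] cannot be avoided by discarding a null set.

## 6 Conclusion

Under $(A_1)$–$(A_3)$, the robust domain of attraction contains almost all of the domain of attraction when $N\le3$. From dimension four on, it can be bounded while almost every state is attracted, even for two smooth modes. The reason for the threshold is topological. In dimension three, a choice between two directions sweeps out a surface, which separates space and so produces an exterior cone. In dimension four, one coordinate remains free to label the curves of a Nikodym set. Our examples rely on cutoff functions, and we make no claim about real analytic dynamics in dimension four or higher.

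## Appendix A: Relaxed Trajectories and Escape Arcs

*Proof of Lemma 2.1.* By density, the estimate in $(A_3)$ also holds for relaxed inputs. So a relaxed trajectory that meets $B_r$ tends to $0$.

If $x\in\mathcal D_o$, there is a $T$ with $\|\phi(t,x,\alpha)\|\le\beta(r,t-T)$ for all $t\ge T$ and $\alpha\in\mathcal A$. This bound passes to relaxed inputs, so all relaxed trajectories from $x$ tend to $0$.

If $x\in\mathcal K$, take ordinary inputs whose entry times into $B_r$ tend to infinity. A weak-$\star$ limit gives a relaxed trajectory from $x$ whose norm is always at least $r$. This proves the characterization of $\mathcal K$, and the invariance statements and the inclusion $\mathcal D_o\subseteq\mathcal D$ follow from it. The same compactness argument shows that $\mathcal K$ is closed.

Finally, $\mathcal A$ is a Polish space under local convergence in measure. The complement of $\mathcal D$ is the projection of the closed set
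$$
\{(x,\alpha)\in\mathbb R^N\times\mathcal A:\ \|\phi(t,x,\alpha)\|\ge r\ \ \forall t\ge0\}.
$$
So it and its affine sections are Suslin sets, and are Lebesgue measurable. ∎

For Lemma 2.2, we use [7, Theorem 1], in the form given in [8, Lemma A.3]:

*Under $(A_1)$–$(A_2)$, let $\xi$ be a relaxed trajectory and let $\varrho:[0,\infty)\to(0,\infty)$ be continuous. Then there is an ordinary trajectory $\tilde\xi$, possibly with a different initial state, such that $\|\tilde\xi(t)-\xi(t)\|\le\varrho(t)$ for all $t\ge0$.*

*Proof of Lemma 2.2.* Let $\xi$ be a relaxed trajectory from $p$ with $\|\xi(t)\|\ge r$ for all $t$. Let $K$ bound $\|f\|$. Let $L(t)$ be a Lipschitz constant for $f$ on the ball of radius $\|p\|+1+2Kt$, chosen to be continuous in $t$. Put
$$
\varrho(t)=\tfrac12\min\{1,r\}\,e^{-t-tL(t)} .
$$
For each $j\ge0$, choose an ordinary trajectory $\xi_j=\phi(\cdot,y_j,\alpha_j)$ with $\|\xi_j-\xi\|\le2^{-j}\varrho$. Then $y_j\to p$. Since $\|\xi_j\|\ge r/2$, no point of $\xi_j$ lies in $\mathcal D$.

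For $\sigma\ge0$, let $y_j(\sigma)$ be the point that the input $\alpha_{j+1}$ steers to $\xi_j(\sigma)$ in time $\sigma$. It is not in $\mathcal D$, it depends continuously on $\sigma$, and $y_j(0)=y_j$. Applying Gronwall's inequality backward in time gives
$$
\|y_j(\sigma)-y_{j+1}\|\le e^{\sigma L(\sigma)}\|\xi_j(\sigma)-\xi_{j+1}(\sigma)\|\le2^{-j}e^{-\sigma}.
$$
So $\sigma\in[0,\infty]$ parametrizes a path from $y_j$ to $y_{j+1}$ that avoids $\mathcal D$ and has diameter at most $2^{1-j}$. Running through the $j$th path as $\rho$ decreases from $2^{-j}$ to $2^{-j-1}$, and setting $c(0)=p$, gives the escape arc. ∎

*Proof of Lemma 2.3.* Let $J$ be the interval, and choose ordinary inputs $\alpha_j\to\mu$. For $\sigma\in J$, let $\alpha_{j,\sigma}$ equal $\alpha_{j+1}$ before time $\sigma$ and $\alpha_j$ afterward. As $\sigma$ runs through $J$, this is a continuous path from $\alpha_j$ to $\alpha_{j+1}$.

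For each test function $B\in L^1(J,C(A))$, the family $\{\mathbf 1_{\{t<\sigma\}}B:\sigma\in J\}$ is compact in $L^1(J,C(A))$. Hence $\alpha_{j,\sigma}\to\mu$ as $j\to\infty$, uniformly in $\sigma$. Concatenating these paths as in the previous proof gives $\mu_\rho$. ∎

## References

[1] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, Boston, 1997.

[2] N. Augier, M. Korda and R. Rios-Zertuche, Young measure relaxation gaps for controllable systems with smooth state constraints, arXiv:2503.13776.

[3] A. S. Besicovitch and H. D. Ursell, Sets of fractional dimensions (V): On dimensional numbers of some continuous curves, *J. London Math. Soc.* 12 (1937), 18–25.

[4] F. Camilli, L. Grüne and F. Wirth, A generalization of Zubov's method to perturbed systems, *SIAM J. Control Optim.* 40 (2001), 496–515.

[5] L. Grüne and H. Zidani, Zubov's equation for state-constrained perturbed nonlinear systems, *Math. Control Relat. Fields* 5 (2015), 55–71.

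[6] D. Henrion and M. Korda, Convex computation of the region of attraction of polynomial control systems, *IEEE Trans. Automat. Control* 59 (2014), 297–312; arXiv:1208.1751.

[7] B. Ingalls, E. D. Sontag and Y. Wang, An infinite-time relaxation theorem for differential inclusions, *Proc. Amer. Math. Soc.* 131 (2003), 487–499.

[8] M. Malisoff, Further results on Lyapunov functions and domains of attraction for perturbed asymptotically stable systems, arXiv:math/0311267.

[9] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.* 10 (1927), 116–168.

[10] E. Sawyer, Families of plane curves having translates in a set of measure zero, *Mathematika* 34 (1987), 69–76.

[11] E. D. Sontag and Y. Wang, New characterizations of input-to-state stability, *IEEE Trans. Automat. Control* 41 (1996), 1283–1294.

[12] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

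[13] B. Xue, Q. Wang, N. Zhan, S. Wang and Z. She, Synthesizing robust domains of attraction for state-constrained perturbed polynomial systems, arXiv:1812.10588.

[14] V. I. Zubov, *Methods of A. M. Lyapunov and Their Application*, Noordhoff, Groningen, 1964.
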